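\documentclass[reqno]{amsart}

\usepackage{amssymb,enumerate,booktabs}

\newcommand{\C}{\mathbb{C}}
\newcommand{\NF}{\mathsf{N}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\title[Attractor Boundaries of Adaptive Newton Methods]{The Dimension of the Attractor Boundaries\\ of Adaptive Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Step size control visibly smooths the fractal attractor boundaries of Newton's method. We determine how much of the fractal remains. Let $p$ be a generic complex polynomial of degree at least three, and consider the step sizes $\min(h|p/p'|^{\beta-1},1)$ with $h$ small. For $0<\beta\le1$, all attractors have the same boundary, and its Hausdorff dimension exceeds one by a quantity of exact order $h^{1/(\beta(1+\beta))}$. This excess is of order $\tau^{2/3}$ for the method of Amrein and Wihler with tolerance $\tau$, and of order $\sqrt h$ for the relaxed Newton method. For $\beta=0$ the fractal disappears: the boundaries lie locally on a single Lipschitz arc, and the convergence is still quadratic.
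\end{abstract}

\keywords{Adaptive Newton methods, continuous Newton method, basin boundaries, Hausdorff dimension, Wada property, non-conformal iterated function systems.}

\subjclass[2020]{65H04, 37C45, 37N30, 37F35}

\maketitle

\section{Introduction}

Let $p$ be a complex polynomial of degree $d\ge3$, and let $\NF=-p/p'$ be its Newton field. A damped Newton method for the equation $p(z)=0$ produces a sequence
\begin{equation}\label{damped}
z_{n+1}=z_n+t_n\NF(z_n),\qquad 0<t_n\le1.
\end{equation}
This is the explicit Euler scheme for the continuous Newton method $\dot z=\NF(z)$. The two systems have very different global geometries. For the flow, the attractors (basins of attraction) of the roots are separated by finitely many analytic curves. For $t_n\equiv1$, they are separated by a fractal Julia set, each point of which borders all of them. The latter feature is called the \emph{Wada property}. The dimension of the separating set measures how sensitively the computed root depends on the initial guess.

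Epureanu and Greenside~\cite{EG} asked whether damping changes this dimension, and they measured a drop from about $1.42$ to about $1.29$ for Armijo's rule applied to $z^3-1$. Step size rules designed to suppress the chaos while keeping quadratic convergence were proposed in~\cite{SW,AW,Am}. The rule of Amrein and Wihler~\cite{AW} is
\begin{equation}\label{AWrule}
t_n=\min\left(\sqrt{2\tau/|\NF(z_n)|},\,1\right),
\end{equation}
with a tolerance $\tau>0$. The resulting boundaries look smooth in the computed pictures. Rigorous results on the boundaries are available for a constant step size $t_n\equiv h$, when \eqref{damped} is a rational map. Meier~\cite{Me} proved that its Julia set tends to the attractor boundaries of the flow as $h\to0$; see also \cite{Sa,FS}, and \cite{Pal} for a recent account. To our knowledge, the size of the dimension has not been determined even in this case. Moreover, holomorphic methods do not apply to~\eqref{AWrule}. Kalantari~\cite{Ka} obtained boundaries of dimension one for a different scheme, whose step size involves all derivatives of $p$ and whose convergence at the roots is linear.

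In this paper we determine the order of the dimension for a family of rules that includes \eqref{AWrule} and the constant step size. For generic $p$ and small $\tau$, the boundaries produced by \eqref{AWrule} are not smooth. They have the Wada property, and their Hausdorff dimension lies between $1+C^{-1}\tau^{2/3}$ and $1+C\tau^{2/3}$. A constant step size of comparable cost leaves a much larger excess, of order $\tau^{1/4}$. If the square root in \eqref{AWrule} is omitted, then the fractal disappears altogether at a positive tolerance.

Some ingredients of the proof are familiar from other settings. We describe a return map by an infinite graph directed system, as in~\cite{MU}. Our system is not conformal in general, and the lower bound adds the dimension of a projection to that of its fibres, an idea known from self-affine sets~\cite{Mc}. For constant step sizes we perturb the classical fact that Boole's map $x\mapsto x-1/x$ preserves length. Asymptotic laws for dimensions close to one are known in the quadratic family, near $z^2$ \cite{Ru} and near $z^2-2$ \cite{DGM}.

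\section{A Family of Adaptive Newton Methods}

In this section we introduce the step size rules and state the main result.

\subsection{Continuous and Discrete Attractors}

Throughout, we assume the following:
\begin{enumerate}[(A)]
\item The degree $d$ is at least three, and all zeros of $p$ and of $p'$ are simple.
\item No trajectory of $\dot z=\NF(z)$ joins two critical points of $p$.
\end{enumerate}
Along the flow we have $p(z(t))=p(z(0))e^{-t}$. Thus (B) holds whenever the critical values have pairwise different arguments. In particular, (A) and (B) hold on an open set of full measure in the space of polynomials of degree $d$.

A nonconstant trajectory begins at $\infty$ or at a critical point, and it ends at a root or at a critical point. Exactly two trajectories, the \emph{separatrices}, end at a given critical point $c$. By (B) they come from $\infty$. Together with $c$ they form an analytic curve $\Gamma_c$, on which $|p|\ge|p(c)|$. These $d-1$ curves are pairwise disjoint closed sets. Their complement is the union of the attractors $\A(\zeta)$ of the roots $\zeta$. Each $\A(\zeta)$ is unbounded, since only finitely many trajectories begin at critical points.

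\begin{algorithm}\label{alg}
Fix $0\le\beta\le1$ and $0<h<1$. Given $z_0\in\C$, iterate the map
\[
T(z)=z+t(z)\NF(z),\qquad t(z)=\min\left(h|\NF(z)|^{\beta-1},1\right).
\]
Roots are fixed. The iteration terminates if it hits a critical point.
\end{algorithm}

The rule \eqref{AWrule} corresponds to $\beta=1/2$ and $h=\sqrt{2\tau}$. For $\beta=1$ the step size is constant. For $\beta=0$ the Newton update is cut off at length $h$; cf.~\cite{HS}. If $\beta<1$, then $t=1$ near the roots, so that the convergence is quadratic.

Let $\A_h(\zeta)$ be the set of points whose orbit converges to the root $\zeta$, and put
\[
J_h=\C\setminus\bigcup_\zeta\A_h(\zeta).
\]
Near a root we have $T(z)-\zeta=(1-t)(z-\zeta)+\O(t|z-\zeta|^2)$. Hence $\A_h(\zeta)$ is open and contains a disc about $\zeta$ that is independent of $h$. Outside these discs, and for small $h$,
\[
T=\mathrm{id}+h\V,\qquad \V=|\NF|^{\beta-1}\NF .
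\]
The field $\V$ has the same trajectories as $\NF$. By the convergence of Euler's method,
\begin{equation}\label{compact}
\text{every compact subset of $\A(\zeta)$ lies in $\A_h(\zeta)$ for small $h$.}
\end{equation}

\subsection{A Dimension Result}

We write $\dim_H$ for the Hausdorff dimension.

\begin{theorem}\label{main}
Suppose that {\rm(A)} and {\rm(B)} hold, and let $0\le\beta\le1$. There are constants $C,h_0>0$, depending only on $p$ and $\beta$, such that the following holds for $0<h<h_0$.
\begin{enumerate}[\rm(a)]
\item If $0<\beta\le1$, then $J_h=\partial\A_h(\zeta)$ for every root $\zeta$, and
\begin{equation}\label{law}
1+C^{-1}h^{\nu}\le\dim_HJ_h\le1+Ch^{\nu},\qquad \nu=\frac1{\beta(1+\beta)}.
\end{equation}
The upper bound also holds for the upper box dimension of every bounded subset of $J_h$.
\item If $\beta=0$, then every point of $J_h$ has a neighborhood in which $J_h$ lies on a single Lipschitz arc. In particular, $J_h$ has locally finite length and dimension one. No point lies on the boundary of three attractors.
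\end{enumerate}
\end{theorem}

\begin{remark}
The exponent has a simple heuristic explanation. Put
\[
\rho=h^{1/(1+\beta)},\qquad\text{and, for $\beta>0$,}\qquad\kappa=\rho^{1/\beta}=h^\nu .
\]
An orbit in $J_h$ jumps back and forth across a critical point, typically at a distance of order $\rho$. When it comes as close as $\rho\kappa$, it is thrown a distance of order one, and it may land near the separatrix of another critical point. These events have frequency $\kappa$, and they make the boundary branch.
\end{remark}

\begin{remark}
The restriction $d\ge3$ is necessary: for $p=z^2-1$ and $\beta=1$, the set $J_h$ is a straight line.
\end{remark}

\subsection{Conventions and Tools}

Constants denoted by $C$, or implied by $\O$, $\lesssim$ and $\asymp$, depend only on $p$ and $\beta$. We use a small auxiliary parameter $\eta>0$. Constants implied by $\O_*$, $\lesssim_*$ and $\asymp_*$ may also depend on $\eta$ and on other auxiliary choices, but never on $h$. The parameter $h$ is always chosen last and sufficiently small, and $o(1)$ refers to $h\to0$. We shall use four textbook facts.
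\begin{enumerate}[i)]
\item Near a compact piece of a trajectory of a smooth field, the explicit and implicit Euler schemes converge uniformly to the flow, together with their derivatives with respect to the initial value.
\item (Koebe) If $f$ is holomorphic and injective on a domain with a compact subset $X'$, then $|f(w)-f(w')|$ is comparable to $|f'(w_0)||w-w'|$ for $w_0,w,w'\in X'$. The constants do not depend on $f$.
\item A martingale $(M_m)$ with bounded increments satisfies $M_m/m\to0$ almost surely.
\item (Mass distribution principle) If a set carries a nonzero measure that gives all discs of small radius $r$ a mass of at most $\mathrm{const}\cdot r^q$, then its Hausdorff dimension is at least $q$.
\end{enumerate}

\section{The Dynamics Close to the Separatrices}

This section describes $J_h$ in terms of contracting inverse branches of $T$.

\subsection{Rescaling at a Critical Point}

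Let $c$ be a critical point, and $a=p(c)/p''(c)$. Choose $b$ with $b^2/a>0$ and $|b|^{1+\beta}=|a|^\beta$. The \emph{chart} of $c$ is
\[
z=c+\rho bw,\qquad w=x+iy,\qquad\rho|w|\le r_0,
\]
with a small fixed $r_0>0$. In this chart,
\begin{equation}\label{ploc}
p/p(c)=1+\frac{b^2}{2a}(\rho w)^2+\O(|\rho w|^3),
\end{equation}
so that $\Gamma_c$ is tangent to the $x$-axis. Since $\NF(z)=-a(z-c)^{-1}(1+\O(z-c))$, the iteration becomes
\begin{equation}\label{model}
T(w)=w-s\,\bar w\,g(\rho w),\qquad s=|w|^{-1-\beta}.
\end{equation}
Here $g$ is smooth and independent of $h$, with $g(0)=1$ and $|g-1|\le1/2$. Writing $T(w)=x'+iy'$, we find a constant $A>0$ such that
\begin{equation}\label{xy}
|x'-(1-s)x|+|y'-(1+s)y|\le A\rho s|w|^2 .
\end{equation}
The derivative of $-s\bar w$ is homogeneous of degree $-1-\beta$, and it equals $\diag(\beta,1)$ at $w=\pm1$. Hence, with $\phi(w)=|y|/|w|+\rho|w|$,
\begin{equation}\label{DT}
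DT=\diag(1+\beta s,1+s)+\O(s\phi),\qquad\|D^2T\|\lesssim s/|w|.
\end{equation}
If $\delta(z)$ is the distance from $z$ to the critical points, then we have globally
\begin{equation}\label{step}
|T(z)-z|\le h|\NF(z)|^\beta\lesssim h\left(|z|+\delta(z)^{-1}\right)^\beta .
\end{equation}

\begin{lemma}\label{local}
Let $0\le\beta\le1$. Fix $\eta$ small and $K$ large. For small $h$:
\begin{enumerate}[\rm(a)]
\item A point of $J_h$ in one of the squares $|x|,|y|\le K$ satisfies $|y|<\eta$.
\item Every orbit in $J_h$ visits one of the rectangles $Z_c=\{|x|\le3/2,\ |y|<\eta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $K'=\max(K,1+2\eta^{-\beta})$, fix a small $r\le1/(4A)$, and put
\[
Q=\{|y|\ge\eta,\ |x|\le\max(K',2A\rho y^2)\}.
\]
Let $w\in Q$ with $\rho|y|\le r$. Either $|x|\le|y|$, or $|y|<|x|\le K'$. In both cases, for small $h$,
\[
A\rho|w|^2\le\min\left(|y|/2,\ \max(K',2A\rho y^2)\right).
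\]
Thus \eqref{xy} gives $|y'|\ge(1+s/2)|y|$. If $s\le1$, it also gives $|x'|\le\max(|x|,A\rho|w|^2)$. If $s>1$, then $|x'|\le1+2\eta^{-\beta}$ by \eqref{model}. Hence $T(w)\in Q$.

The steps have length at most $2\eta^{-\beta}$, so the orbit reaches the set where $r\le\rho|y|\le2r$ and $\rho|x|\le2A(\rho y)^2$. In the $z$-plane this is a compact set independent of $h$. If $r$ is small, then $|p|<|p(c)|$ on it by \eqref{ploc}, and it meets none of the curves $\Gamma_{c'}$. By \eqref{compact}, the orbit converges to a root.

(b) Let $z$ lie outside the squares, and let $M$ be the maximum of $|p''|$ on the segment $[z,T(z)]$. By Taylor's formula, $|p(T(z))|\le(1-t)|p|+\frac12t^2|\NF|^2M$. Using \eqref{step} to bound $M$, we get
\[
\frac{t|\NF|^2M}{|p|}\le\frac{h|\NF|^\beta M}{|p'|}\lesssim h(1+\delta^{-1-\beta})\lesssim h+K^{-1-\beta}.
\]
Therefore $|p(T(z))|\le(1-t/2)|p(z)|$. An orbit that avoids the squares thus stays in a compact set on which $t$ has a positive lower bound, and it converges to a root.

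So an orbit in $J_h$ enters a square, where $|y|<\eta$ by (a). While $|x|>3/2$, \eqref{xy} shows that the next iterate lies in the same square and that $|x|$ decreases by a fixed amount.
\end{proof}

\subsection{Inverse Branches}

From here up to and including Section~\ref{conformal}, we assume that $\beta>0$. In each chart, consider the sectors
\[
\Sigma^\pm=\{0<\pm x<\alpha_0/\rho,\ |y|<\alpha_0|x|\}.
\]
We fix $\alpha_0$ so small that, by \eqref{xy} and \eqref{DT}, on these sectors
\begin{equation}\label{sector}
0.95\,|x|^{-\beta}\le\pm(x-x')\le1.05\,|x|^{-\beta},\qquad\langle DT\,\xi,\xi\rangle\ge|\xi|^2 .
\end{equation}
The sectors are convex, so $T$ maps each of them diffeomorphically onto its image and does not decrease distances. With a much smaller constant $\alpha>0$, put
\[
U=\{|x|<\alpha/\rho,\ |y|<\alpha(1+|x|)\}.
\]
Finally, define a diffeomorphism $\Pi_c:\C\setminus\{c\}\to\C\setminus\{0\}$ by
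\[
\Pi_c(c+b\xi)=-\bar\xi\,|\xi|^{-1-1/\beta}.
\]

\begin{lemma}\label{branches}
Fix a small $r>0$. For small $h$:
\begin{enumerate}[\rm(a)]
\item Each $w\in U$ has exactly two preimages in the chart. They are given by smooth maps $S^\pm:U\to\Sigma^\pm$, and
\begin{equation}\label{angle}
\phi(S^\pm w)\lesssim\frac{|y|}{1+|w|}+\rho(1+|w|).
\end{equation}
\item Each $z$ with $|z-c|\ge r$ has exactly one preimage $w=P_c(z)$ with $|w|\le1$ in the chart of $c$. Moreover, $P_c/\kappa\to\Pi_c$ locally in $C^2$, and
\[
|P_c(z)|\asymp\kappa|z-c|^{-1/\beta},\qquad\|DP_c(z)\|\lesssim\kappa|z-c|^{-1-1/\beta}.
\]
\item A point $z$ at distance at least $r$ from all roots and critical points has exactly one preimage $S(z)$ besides the points $P_c(z)$. A point of $U$ in the chart of $c$ has only the preimages given by $S^\pm$ and by $P_{c'}$, $c'\ne c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $T(\tilde w)=w\in U$. By \eqref{model}, we have $|\tilde w|\le|w|+2$ and $1+|w|\le3(1+\tilde s)|\tilde w|$. By \eqref{xy},
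\begin{equation}\label{yback}
(1+\tilde s)|\tilde y|\le|y|+A\rho\tilde s|\tilde w|^2 .
\end{equation}
This gives the bound \eqref{angle} for $\phi(\tilde w)$. For small $\alpha$ we get $\phi(\tilde w)\le\alpha_0/2$, so $\tilde w$ lies in one of the sectors. Since $T(\tilde w)\to\infty$ as $\tilde w\to0$, it also follows that $U\cap T(\Sigma^\pm)$ is closed in $U$. This set is open and contains $T(\pm1)=\O(\rho)$, so it equals $U$.

(b) By \eqref{model}, such a preimage satisfies $|w|\lesssim_*\kappa$. With $w=\kappa\xi$, the equation to be solved is
\[
(z-c)/b=-\bar\xi\,|\xi|^{-1-\beta}\left(g(\rho w)-\frac{w}{s\bar w}\right).
\]
In logarithmic coordinates, the first factor is an invertible affine map of the cylinder. The logarithm of the bracket is $\O(|w|)$, together with its first two derivatives. The claims follow from the contraction principle and the inverse function theorem.

(c) By \eqref{step}, a preimage of $z$ outside the discs $|w|\le1$ lies within $C\rho(1+|z|)$ of $z$. In the first case, $\tilde z\mapsto z-h\V(\tilde z)$ is a contraction of this disc into itself. In the second case, such a preimage lies in the chart, and (a) applies.
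\end{proof}

Note that $S$ is the implicit Euler step for $-\V$. Where all branches are defined and $\pm x>0$, we have $S^\pm=S$ and $S^\mp=P_c$.

\subsection{Backward Orbits}

A \emph{state} is a pair $v=(c,\pm)$, and its opposite is $\bar v=(c,\mp)$. In the chart of $c$ we put
\[
X_v=\pm\left([-\tfrac14,\tfrac32]\times[-\eta,\eta]\right),\qquad
X_v'=\pm\left([-\tfrac18,\tfrac43]\times[-\tfrac45\eta,\tfrac45\eta]\right),
\]
and $q_v=S^\pm(0)=\pm1+\O(\rho)$. Let $\gamma_v(t)$, $t>0$, be the separatrix on the side $\pm x>0$, parametrized by $\dot\gamma_v=-\V(\gamma_v)$ and $\gamma_v(0+)=c$. It tends to $\infty$ as $t\to\infty$. Furthermore, let
\[
t_*=\eta^{1+\beta},\qquad n_*=\lfloor t_*/h\rfloor,\qquad R_n=(1+n)^{1/(1+\beta)},
\]
so that $\rho R_{n_*}\asymp\eta$. We state the next lemma for the sign $+$; the other sign is symmetric.

\begin{lemma}\label{short}
Let $v=(c,+)$, $w\in X_v$, and $0\le n\le n_*+1$. Then $w_n=(S^+)^n(w)$ is defined and lies in $U$. Moreover:
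\begin{enumerate}[\rm(a)]
\item $1+|w_n|\asymp R_n$ and $|y_n|\le\max(|y|,C\rho x_n^2)$. If $n\ge1$, then $x_n>\max(\frac12,x_{n-1})$.
\item There are numbers $\Lambda_n\asymp R_n^{-\beta}$ and $\sigma_n\in(0,1]$, depending on $w$, with
\[
D(S^+)^n=\Lambda_n\left(\diag(1,\sigma_n)+\O(\eta)\right),\qquad\|D^2(S^+)^n\|\lesssim\Lambda_n .
\]
\item The map $\psi=S^-\circ(S^+)^n$ sends $X_v$ into $X'_{\bar v}$, with $|\operatorname{Im}\psi(w)|\le\frac34|y|+C\rho$. It satisfies
\[
D\psi=\Lambda\left(\diag(1,\sigma)+\O(\eta)\right),\qquad\|D^2\psi\|\lesssim\Lambda,
\]
where $\Lambda\asymp(1+n)^{-1-\nu}$, $\Lambda\le3/(3+\beta)$, and $0<\sigma\le(3+\beta)/4$.
\item The inverses of $(S^+)^n$ and of $\psi$, on the images of $X_v$, have Lipschitz constants at most $(2+n)^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We argue by induction on $n$. The first part of \eqref{sector} gives $x_n>\max(\frac12,x_{n-1})$, as well as $x_1\lesssim1$ and $x_n^{1+\beta}-x_{n-1}^{1+\beta}\asymp1$ for $n\ge2$. Hence $x_n\asymp R_n$ and $s_n\asymp1/n$ for $n\ge1$. By \eqref{yback}, $|y_n|\le\max(|y_{n-1}|,A\rho|w_n|^2)$, which gives the bound on $y_n$. As $\rho R_n\lesssim\eta$, the orbit stays in $U$.

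(b) By (a), $\phi(w_m)\lesssim\eta/R_m+\rho R_m$, and thus $\sum_{m=1}^ns_m\phi(w_m)\lesssim\eta$. On the sectors, \eqref{DT} gives
\begin{equation}\label{inv}
(DT)^{-1}=\frac1{1+\beta s}\left(\diag\Big(1,\frac{1+\beta s}{1+s}\Big)+\O(\min(1,s)\phi)\right).
\end{equation}
Multiplying these matrices yields the first formula, with $\Lambda_n=\prod_{m=1}^n(1+\beta s_m)^{-1}$. For $m\ge2$, \eqref{xy} gives $\log(x_m/x_{m-1})=s_m+\O(s_m^2+s_m\rho R_m)$. Hence $\sum_{m=1}^ns_m=\log R_n+\O(1)$, and $\Lambda_n\asymp R_n^{-\beta}$. The second derivative of an inverse branch is bounded by $\|(DT)^{-1}\|^3\|D^2T\|$. By the chain rule,
\[
\|D^2(S^+)^n\|\lesssim\sum_{m=1}^n\frac{\Lambda_n}{\Lambda_m}\,\frac{s_m}{R_m}\,\Lambda_m^2\lesssim\Lambda_n\sum_{m=1}^nm^{-2}.
\]

(c) Let $\tilde w=S^-(w_n)$. Since $x_n\ge-1/4$, \eqref{sector} gives $-4/3<\tilde x<0$, so that $\tilde s\ge1/3$. By \eqref{model}, $|\tilde w|^{-\beta}\asymp R_n$, and therefore $\tilde s\asymp R_n^{1+1/\beta}\ge R_n^2$. Now \eqref{yback} and (a) give the bound on $\tilde y$. By \eqref{angle}, $\phi(\tilde w)\lesssim\eta$. So \eqref{inv} and (b) give the formula for $D\psi$, with
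\[
\Lambda=\frac{\Lambda_n}{1+\beta\tilde s}\asymp R_n^{-\beta-1-1/\beta}=(1+n)^{-1-\nu},\qquad\sigma=\sigma_n\frac{1+\beta\tilde s}{1+\tilde s}.
\]
The bound on $D^2\psi$ follows from (b) and $\|D^2S^-(w_n)\|\lesssim\tilde s^{-2}|\tilde w|^{-1}\lesssim1/\tilde s$.

(d) On the convex hull of $(S^+)^m(X_v)$, $m\ge1$, we have $\|DT\|\le1+C/m$. On that of $\psi(X_v)$ we have $\|DT\|\lesssim(1+n)^{1/\beta}$. It remains to multiply these bounds.
\end{proof}

For $v=(c,\pm)$ we define maps on $X_v$ by $S_v^n=(S^\pm)^n$ if $n\le n_*$, and by $S_v^n=S^{n-n_*}\circ S_v^{n_*}$ if $n>n_*$. A \emph{letter} $e$ consists of a source state $v=(c,\pm)$, an index $n\ge0$, a target state, and a map $\psi_e$ from $X_v$ to the chart of the target. There are two kinds:
\begin{enumerate}[i)]
\item \emph{Short letters:} $\psi_e=S^\mp\circ S_v^n$ with $n\le n_*$. The target is $\bar v$.
\item \emph{Long letters:} $\psi_e=P_{c'}\circ S_v^n$ with $c'\ne c$ or $n>n_*$. Each such map gives two letters, with the targets $(c',+)$ and $(c',-)$.
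\end{enumerate}
We write $L_e$ for the Lipschitz constant of $\psi_e$.

\begin{lemma}\label{long}
For small $h$, all maps $S_v^n$ are defined, and they tend to $\infty$ uniformly as $n\to\infty$. For $n\ge n_*$, their values keep a distance $\gtrsim_*1$ from the roots and critical points. Moreover:
\begin{enumerate}[\rm(a)]
\item For fixed $t_1$, we have $S_v^n=\gamma_v(nh)+o(1)$ in the $z$-plane, uniformly on $X_v$ and for $n_*\le n\le t_1/h$.
\item $\sum_{e\ \mathrm{long}}L_e\lesssim_*\kappa$. For every $\epsilon>0$ there is $t_1$, independent of $h$, such that the letters of index $n>t_1/h$ contribute at most $\epsilon\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z^*$ be a limit of points $S_v^{n_*}(w)$ as $h\to0$. By Lemma~\ref{short}(a) and the convergence of Euler's method, the $\V$-trajectory of $z^*$ stays in the closed sector of $v$. Its distance from $c$ at time $t<t_*$ is $\asymp(t_*-t)^{1/(1+\beta)}$. Hence $z^*=\gamma_v(t_*)$. The convergence of the implicit Euler scheme now gives (a).

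The derivative of $S_v^n$, with values read in the $z$-plane, is $\lesssim\rho R_n^{-\beta}$ for $n\le n_*$. Hence it is $\lesssim_*\rho^{1+\beta}=h$ for $n_*\le n\le t_1/h$. The sum of these bounds is $\lesssim_*1$. By Lemma~\ref{branches}(b), the long letters with $n\le t_1/h$ contribute $\O_*(\kappa)$.

For large $|z|$ we have $\NF(z)=-z/d+\O(1)$. With $t=t(Sz)$, this yields
\begin{equation}\label{far}
|z|\le(1-0.9\,t/d)|Sz|,\qquad\|DS(z)\|\le(1-1.1\,t/d)^{-1}\le\left(|Sz|/|z|\right)^{3/2}.
\end{equation}
Fix $t_1$ so large that $\gamma_v(t_1)$ lies well inside this region, and let $r_n=\min_{X_v}|S_v^n|$. For $n>t_1/h$ it follows that $r_{n+1}-r_n\gtrsim hr_n^\beta$ and $\|DS_v^n\|\lesssim_*h|S_v^n|^{3/2}$. Consequently, $L_e\lesssim_*\kappa h\,r_n^{1/2-1/\beta}$. There are $\O(2^{j(1-\beta)}/h)$ indices with $2^j\le r_n<2^{j+1}$. As $\beta+1/\beta\ge2$, they contribute
\[
\O_*\big(\kappa\,2^{j(3/2-\beta-1/\beta)}\big)=\O_*(\kappa\,2^{-j/2}).
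\]
Summing over $j$ proves (b).
\end{proof}

\subsection{A Symbolic Description}

The image of a long letter lies within $\O_*(\kappa)$ of the origin. So every letter with source $v$ and target $v'$ maps $X_v$ into $X'_{v'}$. In addition, $L_e\le\lambda$ for some $\lambda<1$ that depends only on $\beta$. For a given source and target, the letters form a \emph{chain}: writing $\psi_n$ for the map of index $n$,
\begin{equation}\label{chain}
\psi_n(q_v)=\psi_{n+1}(0),\qquad\lim_{n\to\infty}\psi_n(0)=0 .
\end{equation}

A \emph{word} is a sequence $\omega=e_1\dots e_m$ in which the source of $e_i$ is the target of $e_{i+1}$. Its source is that of $e_m$. We put $\psi_\omega=\psi_{e_1}\circ\dots\circ\psi_{e_m}$, and denote its Lipschitz constant by $L_\omega$. For each state there is an empty word, with $\psi_\omega=\mathrm{id}$. For an infinite word we put $\pi(\omega)=\lim_m\psi_{e_1\dots e_m}(0)$.

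\begin{lemma}\label{coding}
There are sets $Y_v\subset X_v$ with the following properties.
\begin{enumerate}[\rm(a)]
\item Every point of $J_h$ is of the form $S_v^n(w)$ with $w\in J_h\cap Y_v$.
\item Every noncritical point of $J_h\cap Y_{v'}$ is of the form $\psi_e(w)$, where $e$ has target $v'$ and some source $v$, and $w\in J_h\cap Y_v$.
\item For every root $\zeta$ we have $J_h=\partial\A_h(\zeta)$. This set contains all points $\pi(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_v=X_v\cap\{x\ge0\}$ if $v$ has sign $+$, and $H_v=X_v\cap\{x<0\}$ otherwise. Put $Y_v=H_v\setminus S_v^1(H_v)$, and let $Y$ be the union of these disjoint sets. A point of $H_v\setminus Y_v$ is mapped into $H_v$, with $|x|$ decreasing by a fixed amount. By Lemma~\ref{local}, every orbit in $J_h$ therefore visits $Y$.

Let $w\in H_v$. For $n\ge1$ we have $S_v^n(w)\notin Y$. Indeed, this point can lie in no set $H_{v'}$ other than $H_v$, and if it lies in $H_v$, then so does $S_v^{n-1}(w)$ by Lemma~\ref{short}(a).

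By Lemma~\ref{branches}(c), every preimage of $S_v^n(w)$ other than $S_v^{n+1}(w)$ is of the form $\psi_e(w)$. Such a point belongs to $Y$. For a short letter, it lies in $H_{\bar v}$, whereas its image under $T$ does not. For a long letter, it is close to the origin, whereas $|x|>1/2$ on the sets $S^1_{v'}(H_{v'})$.

Now follow an orbit backward from its first visit to $Y$, respectively from its first return to $Y$. This gives (a) and (b).

(c) Since $\A(\zeta)$ is unbounded, \eqref{compact} provides a point $z\in\A_h(\zeta)$ in the region where \eqref{far} holds. Then $S^n(z)\to\infty$, so the points $P_c(S^n(z))$ of $\A_h(\zeta)$ tend to $c$. Thus all critical points lie in $\partial\A_h(\zeta)$. The same is true of the points $S_v^n(\psi_\omega(0))$, because these maps are continuous inverse branches of iterates of $T$ near $0$. By (a) and (b), the closure of this set of points contains $J_h$, and it clearly contains every $\pi(\omega)$. Conversely, $\partial\A_h(\zeta)\subset J_h$, since the attractors are open and disjoint.
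\end{proof}

\section{Proof of the Dimension Result}

We now prove Theorem~\ref{main}. Estimating the contraction rates letter by letter would introduce errors much larger than $\kappa$. Instead, we use a notion of length that is exactly additive along the chain of short letters.

\subsection{Admissible Functions}

Let $0<\beta<1$, put $\theta=\sqrt\eta$, and let $C_0$ be a large constant that depends only on $p$ and $\beta$. A real function $u\in C^2(X_v)$ is \emph{admissible} if
\[
u_x\ne0,\qquad|u_y|\le\theta|u_x|,\qquad\|D^2u\|\le C_0|u_x|\qquad\text{on }X_v .
\]
Let $I(u)$ be the open interval with endpoints $u(0)$ and $u(q_v)$, and let $\ell(u)$ be its length. As $|\nabla\log|u_x||\le C_0$, we have
\begin{equation}\label{length}
\ell(u)\asymp|\nabla u(w)|\qquad\text{for all }w\in X_v .
\end{equation}

\begin{lemma}\label{adm}
Let $u$ be admissible on $X_v$. For the short letters $e$ with target $v$, the functions $u\circ\psi_e$ are admissible. The intervals $I(u\circ\psi_e)$ are disjoint subintervals of $I(u)$. They follow each other without gaps, starting at $u(q_v)$.
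\end{lemma}

\begin{proof}
By Lemma~\ref{short}(c),
\begin{align*}
\nabla(u\circ\psi_e)&=\Lambda u_x\left((1,\sigma u_y/u_x)+\O(\eta)\right),\\
\|D^2(u\circ\psi_e)\|&\le\left(C_0\Lambda(1+C\eta)+C\right)\Lambda|u_x|.
\end{align*}
Both $\sigma$ and $\Lambda$ are bounded away from $1$. Hence $u\circ\psi_e$ is admissible if $C_0$ is large and $\eta$ is small, and its $x$-derivative has the sign of $u_x$.

Suppose that $v$ has sign $+$ and that $u_x>0$. The source is $\bar v$, and $q_{\bar v}=-1+\O(\rho)$. By \eqref{chain}, the numbers $u(\psi_n(0))$ therefore decrease, starting from $u(\psi_0(0))=u(q_v)$. They exceed $u(0)$ because $\psi_n(0)\in\Sigma^+$. The other cases are symmetric.
\end{proof}

\subsection{The Upper Bound}

Here $\eta$ is fixed. We call a word \emph{short} if all its letters are short.

\begin{lemma}\label{shortsum}
For $0<\beta\le1$, the sum of $L_\omega$ over all short words of length $m$ is $\lesssim_*e^{C\kappa m}$.
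\end{lemma}

\begin{proof}
We distinguish two cases.

\emph{Case 1: $\beta<1$.} The functions $u_\pm=x\pm\theta y$ are admissible. By \eqref{length}, $L_\omega\lesssim_*\ell(u_+\circ\psi_\omega)+\ell(u_-\circ\psi_\omega)$. By Lemma~\ref{adm} and induction, the sum of the right-hand sides is bounded independently of $m$.

\emph{Case 2: $\beta=1$.} Now $T$ is rational, $\kappa=\rho$, and $h=\rho^2$. The preimages of $z$ are the roots $\tilde z$ of $(\tilde z-z)p'(\tilde z)-hp(\tilde z)$. Their sum is an affine function of $z$ with slope $d/(d-h)$. On $U$, the branches $P_{c'}$ with $c'\ne c$ have derivatives $\O(\rho\kappa)=\O(h)$ in the $z$-plane. Hence
\[
(S^+)'+(S^-)'=1+\O(h)\qquad\text{on }U .
\]
By Lemma~\ref{short}(c), short letters preserve the condition $|y|\le C'\rho$ if $C'$ is large. Let $w\in X_{(c,+)}$ satisfy this condition. By \eqref{angle}, \eqref{inv}, and Lemma~\ref{short}(a), both numbers $(S^\pm)'(w_n)$ have arguments $\O(\rho R_n)$. Moreover, $|(S^-)'(w_n)|\lesssim R_n^{-2}$. If complex numbers $\xi_1,\xi_2$ enclose an angle $\varphi$, then $|\xi_1|+|\xi_2|\le|\xi_1+\xi_2|+|\xi_2|\varphi^2$. Thus
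\[
|(S^+)'(w_n)|+|(S^-)'(w_n)|\le1+Ch .
\]
Multiply by $k_n=|((S^+)^n)'(w)|\asymp R_n^{-1}$, and sum over the short letters with source $(c,+)$:
\[
\sum_e|\psi_e'(w)|\le\sum_{n=0}^{n_*}(k_n-k_{n+1}+Chk_n)\le1+ChR_{n_*}\le1+C\kappa .
\]
The same holds for the sign $-$. By induction, the sum of $|\psi_\omega'(0)|$ over the short words of length $m$ with a given source is at most $(1+C\kappa)^m$. Finally, $|\psi_e''|\lesssim|\psi_e'|$ and $L_e\le\lambda$ imply $|\psi_\omega''|\lesssim|\psi_\omega'|$, so that $L_\omega\lesssim|\psi_\omega'(0)|$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}{\rm(a)}]
Let $q=1+M\kappa$, with $M$ large and independent of $h$. By Lemma~\ref{shortsum},
\[
G=\sum_{\omega\ \mathrm{short}}L_\omega^q\lesssim_*\sum_{m\ge0}e^{C\kappa m}\lambda^{M\kappa m}\lesssim_*\frac1{M\kappa},
\]
with constants independent of $M$. By Lemma~\ref{long}, $B=\sum_{e\ \mathrm{long}}L_e^q\lesssim_*\kappa$. Choose $M$ so that $BG\le1/2$. Cutting each word at its long letters, we obtain
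\begin{equation}\label{finite}
\sum_\omega L_\omega^q\le G\sum_{k\ge0}(BG)^k<\infty .
\end{equation}

Let $0<r<1$. Apply Lemma~\ref{coding}(b) repeatedly to a noncritical point of $J_h\cap Y_v$. Stop as soon as a critical point is reached or the Lipschitz constant of the word drops below $r$. The given point then lies within $2r$ of a point $\psi_\omega(\psi_e(0))$ with $L_\omega\ge r$.

By \eqref{chain}, the points $\psi_e(0)$ lie on finitely many polygonal lines in the rectangles $X_{v'}$, of total length at most $2\sum_eL_e\lesssim_*1$. If $L_\omega\ge r$, the images of these lines under $\psi_\omega$ are covered by $\O_*(L_\omega/r)$ discs of radius $r$. So the number of discs of radius $3r$ needed to cover $J_h\cap Y_v$ is
\[
\lesssim_*\sum_{L_\omega\ge r}L_\omega/r\le r^{-q}\sum_\omega L_\omega^q .
\]
By \eqref{finite}, this set has upper box dimension at most $q$. By Lemmas~\ref{long} and~\ref{coding}(a), a bounded subset of $J_h$ is covered by finitely many Lipschitz images of such sets.
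\end{proof}

\subsection{The Lower Bound for Adaptive Step Sizes}

Let $0<\beta<1$. By Lemmas~\ref{branches}(b) and~\ref{long}(a), the images of the long letters, magnified by $1/\kappa$, line up along the curves $\Pi_c\circ\gamma_{v'}$. We will select letters whose projections cover almost everything once and a definite portion twice.

A \emph{graph arc} for $c$ is a compact piece of a curve $\Pi_c\circ\gamma_{v'}$ on which the real part has nonzero derivative. Its \emph{base} is its projection onto the real axis. For $v=(c,\pm)$, we call $\Pi_c\circ\gamma_{\bar v}$ the \emph{main curve} of $v$. By \eqref{ploc}, its initial part can be parametrized as $\pm r^{-1/\beta}(1+\O(r))$ for small $r>0$, with a smooth error term. So it begins with a graph of slope at most $1$ over a half-line $\pm[\xi_0,\infty)$. It ends at $0$. By Sard's theorem, almost every point of $\pm(0,\infty)$ is interior to the base of a graph arc of the main curve.

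Since $d\ge3$, there is a critical point $c'\ne c$. The set $\Pi_c(\Gamma_{c'})\cup\{0\}$ is a Jordan curve, so it is not contained in a vertical line, and it contains a graph arc. By shrinking this arc, we find a compact interval $I_c\not\ni0$ that is the base of two disjoint graph arcs, one in $\Pi_c(\Gamma_{c'})$ and one in $\Pi_c(\Gamma_c\setminus\{c\})$. We call them \emph{twin arcs}. We assign them to the state $(c,\pm)$ for which $I_c\subset\pm(0,\infty)$, and call this state \emph{branching}. We may assume that $I_c\subset(-\xi_0,\xi_0)$. All these choices depend only on $p$ and $\beta$.

Now let $\epsilon>0$. For each state $v=(c,\pm)$, choose finitely many further graph arcs of its main curve. We require that their bases lie in $\pm(0,\xi_0)\setminus I_c$, are pairwise disjoint, and cover this set up to length $\epsilon$. Finally, add the \emph{leading arc}, which is the part of the main curve from the time $t_*$ to the point above $\pm\xi_0$. Only the leading arc depends on $\eta$. We choose $\eta$ after the other arcs, and so small that their parameter intervals lie beyond $t_*$.

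The \emph{selected letters} with target $v$ are the short ones and the letters $P_c\circ S_{v'}^n$, $n>n_*$, for which $\Pi_c(\gamma_{v'}(nh))$ lies on an arc chosen for $v$. There are finitely many of them. Those belonging to a twin arc are \emph{twin letters} and have weight $\chi_e=1/2$. All others have weight $\chi_e=1$.

\begin{lemma}\label{select}
Let $\eta$ be small in terms of the chosen arcs, and let $h$ be small. Let $u$ be admissible on $X_v$, and let $e$ range over the selected letters with target $v$.
\begin{enumerate}[\rm(a)]
\item Each $u\circ\psi_e$ is admissible.
\item The intervals $I(u\circ\psi_e)$ lie in $I(u)$. Two of them can intersect only if they belong to the two different twin arcs.
\item $(1-C\epsilon\kappa)\,\ell(u)\le\sum_e\chi_e\,\ell(u\circ\psi_e)\le\ell(u)$. If $v$ is branching, then the twin letters contribute $\gtrsim\kappa\,\ell(u)$ to this sum.
\end{enumerate}
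The constants in {\rm(c)} do not depend on $\epsilon$.
\end{lemma}

\begin{proof}
We may assume that $v=(c,+)$, $u(0)=0$ and $u_x(0)=1$. Then $\ell(u)\asymp1$, and $u$ is bounded in $C^2$. There is a number $M$, independent of $\eta$, that bounds the slopes of the chosen arcs and the moduli of their endpoints, except for the initial points of the leading arcs. We choose $\eta$ so that $M\theta$ is as small as needed below. In particular, on each arc
\begin{equation}\label{transv}
\nabla u(0)\cdot(\Pi_c\circ\gamma_{v'})'\ \text{ has the sign of }\operatorname{Re}(\Pi_c\circ\gamma_{v'})'\text{, and modulus}\gtrsim_*1 .
\end{equation}

(a) By Lemma~\ref{adm}, we need only consider a long letter, with source $v'=(c',\pm)$. We work in the chart of $c'$, where $\vartheta=\arg(p/p(c'))$ is a first integral of $\V$. We claim that
\begin{equation}\label{integral}
\|D(\vartheta\circ S_{v'}^{n_*})\|+\|D^2(\vartheta\circ S_{v'}^{n_*})\|\lesssim\rho^2\qquad\text{on }X_{v'} .
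\end{equation}
The update $\Delta(w)=T(w)-w$ is tangent to the level lines of $\vartheta$. Therefore
\[
E(w)=\vartheta(T(w))-\vartheta(w)=\int_0^1(1-t)\,D^2\vartheta(w+t\Delta)(\Delta,\Delta)\,dt .
\]
We have $\|D^k\vartheta\|\lesssim\rho^k$ and $\|D^k\Delta\|\lesssim|w|^{-\beta-k}$. Hence $\|D^kE\|\lesssim\rho^2|w|^{-2\beta-k}$ for $k=1,2$ and $w\in U$ with $|w|\ge1/2$. Now
\[
\vartheta\circ S_{v'}^{n_*}=\vartheta-\sum_{m=1}^{n_*}E\circ S_{v'}^m .
\]
The first two derivatives of $\vartheta$ are $\O(\rho^2)$ on $X_{v'}$ by \eqref{ploc}. By Lemma~\ref{short}, those of the $m$-th term are $\O(\rho^2R_m^{-1-3\beta})$. These bounds are summable, which proves \eqref{integral}.

Near $\gamma_{v'}(t_*)$, the functions $\mathsf x=\rho x$ and $\vartheta$ form a coordinate system that is independent of $h$. In it, the separatrix is $\{\vartheta=0\}$. Express $f=u\circ P_c\circ S^{n-n_*}$ in these coordinates. By Lemma~\ref{branches}(b) and the convergence of Euler's method, the first two derivatives of $f$ are $\O_*(\kappa)$. By Lemma~\ref{long}(a), on $S_{v'}^{n_*}(X_{v'})$,
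\[
\frac{f_{\mathsf x}}\kappa=\frac{\nabla u(0)\cdot(\Pi_c\circ\gamma_{v'})'(nh)}{(\mathsf x\circ\gamma_{v'})'(t_*)}+o(1).
\]
So $|f_{\mathsf x}|\asymp_*\kappa$ by \eqref{transv}. Since $u\circ\psi_e=f\circ S_{v'}^{n_*}$, Lemma~\ref{short}(b) and \eqref{integral} give
\begin{align*}
\nabla(u\circ\psi_e)&=f_{\mathsf x}\,\rho\Lambda_{n_*}\left((1,0)+\O(\eta)\right)+\O_*(\kappa\rho^2),\\
\|D^2(u\circ\psi_e)\|&\le C|f_{\mathsf x}|\,\rho\Lambda_{n_*}+\O_*(\kappa\rho^2).
\end{align*}
As $\rho\Lambda_{n_*}\asymp_*\rho^{1+\beta}$ and $\beta<1$, the last terms are negligible. The constant $C$ does not depend on the arcs. Thus $u\circ\psi_e$ is admissible, provided that $C_0\ge2C$.

(b), (c) Let $z_n=S_{v'}^n(0)$. For a long letter, $I(u\circ\psi_e)$ has the endpoints $u(P_cz_n)$ and $u(P_cz_{n+1})$. Since $z_{n+1}-z_n=-h\V(z_{n+1})$,
\[
u(P_cz_{n+1})-u(P_cz_n)=\kappa h\left(\nabla u(0)\cdot(\Pi_c\circ\gamma_{v'})'(nh)+o(1)\right).
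\]
By \eqref{transv}, the intervals belonging to one arc are therefore disjoint and tile an interval. An endpoint $\xi$ of the arc, with $|\xi|\le M$, corresponds to the endpoint $\kappa(\operatorname{Re}\xi+\O(M\theta)+o(1))$ of this interval.

On the leading arc the increments are negative, so its letters continue the tiling of Lemma~\ref{adm}. Together with the short letters, they tile the interval between $u(q_v)$ and $\kappa(\xi_0+\O(M\theta)+o(1))$. The other bases are disjoint compact subintervals of $(0,\xi_0)$, except that $I_c$ occurs twice when $v$ is branching. For small $M\theta$, this gives (b), and hence the upper bound in (c). It also shows that the weighted sum is at least $\ell(u)-2\epsilon\kappa$, and that the twin letters contribute at least $\kappa|I_c|/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}{\rm(a)} for $\beta<1$]
We consider words of selected letters whose first letter has a fixed target. Put $I_\omega=I(x\circ\psi_\omega)$ and $\ell_\omega=\ell(x\circ\psi_\omega)$, and let $\chi_\omega$ be the product of the weights of the letters. Define a probability measure $\mu$ on the infinite words by letting $e$ follow $\omega$ with a probability proportional to $\chi_e\ell_{\omega e}$. By Lemma~\ref{select}(c), the cylinder of a word of length $m$ has mass
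\begin{equation}\label{cyl}
\mu[\omega]\lesssim e^{C\epsilon\kappa m}\chi_\omega\ell_\omega .
\end{equation}

We first describe typical words. By \eqref{length}, the conditional probability of a letter $e$ is $\lesssim L_e$. Let $B_e\ge1$ be the Lipschitz constant of $\psi_e^{-1}$. For short letters, $\log B_e\lesssim\log(2+n)$ by Lemma~\ref{short}(d). For selected long letters, $\log B_e\lesssim_*\log(1/h)$, since undoing $P_c$, $S^{n-n_*}$ and the rescaling costs an additional factor $\O_*(1/(\kappa\rho))$. The conditional expectation of $\log B_e$ is therefore
\[
\lesssim\sum_{n\ge0}(1+n)^{-1-\nu}\log(2+n)+\O_*(\kappa\log(1/h))\lesssim1 .
\]
The conditional probability of a long letter is $o(1)$. By the martingale law of large numbers, almost surely at most $m/10$ of the first $m$ letters are long, for all large $m$. A short letter switches between the two states of a critical point, one of which is branching. So at least $m/3$ of the first $m$ letters have a branching target. At each of these places, a twin letter has conditional probability $\gtrsim\kappa$.

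Applying the law of large numbers again, we obtain a set $\mathcal E$ of positive measure and a number $k_0$ such that, on $\mathcal E$,
\begin{equation}\label{typical}
B_{e_1}\cdots B_{e_k}\le e^{C_1k},\qquad\chi_{e_1\dots e_k}\le e^{-\kappa k/C_1}\qquad\text{for }k\ge k_0 .
\end{equation}
Here $C_1\ge\log(1/\lambda)$ depends only on $p$ and $\beta$.

Let $\mathcal B$ be a disc of small radius $r$. Let $m$ be the least integer with $2\lambda^m\le r$, and put $k=\lfloor\log(1/r)/(2C_1)\rfloor\le m$. Let $\Omega$ be the set of prefixes of length $m$ of the words in $\mathcal E\cap\pi^{-1}(\mathcal B)$. All intervals $I_\omega$, $\omega\in\Omega$, lie in one interval of length $4r$.

Suppose that two of these intervals intersect, and that the two words first differ at a place $j\le k$. By Lemma~\ref{select}(b), their $j$-th letters belong to different twin arcs. The images of such letters are at least some distance $r_1>0$ apart, where $r_1$ does not depend on $r$. By \eqref{typical}, the corresponding points of $\mathcal B$ are then at least $r_1e^{-C_1k}\ge r_1\sqrt r>2r$ apart, which is impossible.

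Thus, for each real $\xi$, the words $\omega\in\Omega$ with $\xi\in I_\omega$ share their first $k$ letters. By Lemma~\ref{select}(b), for any word $\omega'$, the weights of the letters $e$ with $\xi\in I_{\omega'e}$ sum to at most one. Consequently, $\sum_{\omega\in\Omega,\ \xi\in I_\omega}\chi_\omega\le e^{-\kappa k/C_1}$. Integrating over $\xi$ and using \eqref{cyl}, we arrive at
\[
\mu\left(\mathcal E\cap\pi^{-1}(\mathcal B)\right)\lesssim r\exp\left(C\epsilon\kappa m-\kappa k/C_1\right).
\]
None of $C$, $C_1$ and $\lambda$ depends on $\epsilon$. Hence $\epsilon$ can be fixed in advance so that the right-hand side is $\lesssim r^{1+\kappa/(4C_1^2)}$. Since $\pi$ takes values in $J_h$, the mass distribution principle completes the proof.
\end{proof}

\subsection{The Lower Bound for Constant Step Sizes}\label{conformal}

For $\beta=1$ the branches are conformal, and chord lengths take the place of projections.

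\begin{proof}[Proof of the lower bound in Theorem~\ref{main}{\rm(a)} for $\beta=1$]
Fix $\eta$. We use only the letters whose source and target have opposite signs. For a word with source $v$, put $\ell_\omega=|\psi_\omega(q_v)-\psi_\omega(0)|$. By Koebe's theorem, $\psi_\omega$ multiplies distances in $X_v'$ by a factor $\asymp_*\ell_\omega$. In particular, the ratios $\xi_e=\ell_{\omega e}/\ell_\omega$ satisfy $\xi_e\lesssim_*L_e$.

Let $v=(c,\pm)$ and $c'\ne c$. By \eqref{chain}, the chain with source $\bar v$ and target $v$ joins $q_v$ to $0$. The chain with source $(c',\mp)$ and target $v$ joins $P_c(c')$ to $0$, and $|P_c(c')|\asymp\kappa$. The triangle inequality gives $\sum_e\xi_e-1\gtrsim_*\kappa$. By Lemma~\ref{long}(b), this remains true if we keep only the letters of index at most $t_1/h$, with $t_1$ large.

For this finite alphabet, $\sum_e\xi_e\log(1/\xi_e)\lesssim_*1$. Indeed, the short letters have $\xi_e\lesssim_*(1+n)^{-3/2}$. The $\O_*(1/h)$ long letters have total mass $\O_*(\kappa)$, so they contribute $\O_*(\kappa\log(1/h))$ by concavity. With $q=1+\kappa/M$, and $M$ large and independent of $h$, it follows that
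\[
\sum_e\xi_e^q\ge\sum_e\xi_e-\frac\kappa M\sum_e\xi_e\log(1/\xi_e)\ge1 .
\]
Fix the first target, and let $e$ follow $\omega$ with a probability proportional to $\xi_e^q$. This defines a probability measure with $\mu[\omega]\lesssim\ell_\omega^q$.

In the rest of the proof, constants may depend on $h$. Stop each infinite word when $\ell_\omega\le r$ for the first time. For a stopped word with source $v$, the set $\psi_\omega(X_v')$ has diameter comparable to $r$ and area comparable to $r^2$. Moreover, $\psi_\omega$ is an inverse branch of $T^k$ for some $k=\O(\log(1/r))$.

Different words with the same source $v$ and the same $k$ have disjoint images. Indeed, a common point would give a common backward orbit of length $k$. This orbit determines the last letter, through the number of steps that follow $S_v^n$ and the branch that is taken next. By induction it determines all the letters.

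Comparing areas, we see that a disc of radius $r$ meets $\O(\log(1/r))$ of the sets $\psi_\omega(X'_v)$. Its mass under the image of $\mu$ by $\pi$ is thus $\O(r^q\log(1/r))$. Hence $\dim_HJ_h\ge q$.
\end{proof}

Together with Lemma~\ref{coding}(c), this proves part (a) of the theorem.

\subsection{Bounded Updates}

It remains to treat $\beta=0$, where there are no long jumps.

\begin{proof}[Proof of Theorem~\ref{main}{\rm(b)}]
Now $s=1/|w|$. Let $w\in J_h\cap Z_c$ with $w\ne0$. By \eqref{xy}, $|x'|\le1+o(1)$ and $|y'|\le2$. By Lemma~\ref{local}(a), $T(w)$ lies in the interior of $Z_c$. Since $|y'|\ge|y|/|w|-o(1)$, we also get $|y|\le2\eta|x|$.

Suppose that the difference $(\Delta x,\Delta y)$ of two points of $J_h\cap Z_c$ satisfies $|\Delta y|>|\Delta x|$. Then both points are nonzero and lie in the same half of the double sector $|y|\le2\eta|x|$. Let $\bar s\ge1/2$ be the mean of $s$ over the segment between them. By \eqref{DT}, their images satisfy
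\[
|\Delta y'|\ge(1+\bar s/2)|\Delta y|>(1+C\eta\bar s)|\Delta y|\ge|\Delta x'|.
\]
So the argument can be repeated indefinitely, with $|\Delta y|$ growing by a factor of at least $5/4$ each time. This is impossible in $Z_c$. Hence $J_h\cap Z_c$ lies on the graph of a $1$-Lipschitz function of $x$.

At every point of $J_h$ outside the interiors of the rectangles $Z_c$, the map $T$ is a local diffeomorphism. Within the squares of Lemma~\ref{local}, this follows from \eqref{DT}, because $|x|\ge3/2$ and $|y|<\eta$. Elsewhere on $J_h$ we have $\|DT-I\|\lesssim h(1+\delta^{-1})\lesssim h+1/K$.

By Lemma~\ref{local}(b), each point of $J_h$ thus has a neighborhood that some iterate of $T$ maps diffeomorphically into some $Z_c$. This iterate maps points of $J_h$ into the Lipschitz graph, which proves the first assertion. A suitable smaller neighborhood is cut by the resulting arc into two connected sets that avoid $J_h$. Each of them lies in a single attractor, so at most two attractors meet at the given point. Finally, $J_h$ separates the plane, and hence $\dim_HJ_h\ge1$.
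\end{proof}

\section{Applications}

We spell out Theorem~\ref{main} for the schemes that are compared numerically in~\cite{AW}.

\begin{example}
For the rule \eqref{AWrule} we have $\nu=4/3$ and $h=\sqrt{2\tau}$. Under (A) and (B), and for all small $\tau$, the attractors have a common boundary $J$, and
\[
\dim_HJ-1\asymp\tau^{2/3}.
\]
The proof also suggests why this structure is hard to see in a picture. The side branches at a critical point have size $\rho\kappa=2\tau$, whereas a typical update has a length of order $\sqrt\tau$.

Consider the cubics $p(z)=z^3-2z-a_0$, whose critical values are $-a_0\mp\frac43\sqrt{2/3}$. The theorem applies to every nonreal $a_0$, and to every real $a_0$ with $|a_0|<\frac43\sqrt{2/3}$. It does not apply to the value $a_0=4$ used in \cite[Example~3.1]{AW}, for which the segment between the two critical points is a trajectory. It does apply to every nonreal perturbation of this value.
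\end{example}

\begin{example}
Fix a small disc about a root $\zeta$, and an initial guess in $\A(\zeta)$ outside its closure. For every $\beta$, Algorithm~\ref{alg} needs a number of steps of order $1/h$ to reach the disc. Equal values of $h$ thus mean comparable costs. Table~\ref{tab} compares three rules on this basis.

\begin{table}[htp]
\caption{Three step size rules under (A) and (B), for small $h$.}\label{tab}
\begin{tabular}{@{}llll@{}}\toprule
 & $t\equiv h$ & $t=\min(h|\NF|^{-1/2},1)$ & $t=\min(h|\NF|^{-1},1)$\\
\midrule
$\dim_HJ_h-1$ & $\asymp h^{1/2}$ & $\asymp h^{4/3}$ & $0$\\
Wada property & yes & yes & no\\
Local convergence & linear & quadratic & quadratic\\
\bottomrule
\end{tabular}
\end{table}
\end{example}

\section{Conclusions}

We have determined, up to constant factors, the excess dimension that a power-law step size control leaves in the attractor boundaries of Newton's method for a generic polynomial. The rule of Amrein and Wihler reduces this excess much faster than constant damping does, but the boundaries remain fractal at every small tolerance. Within the family considered here, they are fractal exactly when the updates are unbounded near the critical points. Cutting off the length of the update removes the fractal structure and keeps the quadratic convergence. We have not determined whether $(\dim_HJ_h-1)/h^\nu$ has a limit. The corresponding laws for polynomials that violate (A) or (B), and for systems of equations, also remain open.

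\end{document}
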